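# CLOSING THE LOOP: SPARSE RECOVERY BY MIRROR DESCENT WITH A SELF-TUNED THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized Bregman iterations can be held at a budget of $k$ non-zero weights by setting the soft threshold to the $(k+1)$-th largest dual magnitude. The existing analysis of this TopK rule treats the thresholds as a given convergent sequence. It therefore says neither whether the actual algorithm converges nor whether it finds a good sparse model. We analyze the algorithm with its feedback loop. For least squares with an $s$-sparse solution and an arbitrary restricted condition number $\kappa$, we prove exact and stable recovery under a restricted eigenvalue condition, with a budget of order $\kappa s$ up to logarithms. This budget is optimal for the rule up to those logarithms. For nearly isotropic losses, which need not be convex, we prove an error bound for biased and stochastic gradients that gives the minimax rate of sparse regression up to logarithms. We also show that the closed loop can fail to converge on quadratics whose condition number is arbitrarily close to one. The analysis rests on the fact that TopK soft thresholding is a gradient map up to a single scalar defect.

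## 1 INTRODUCTION

### 1.1 BACKGROUND

Linearized Bregman iterations (LinBreg) accumulate gradients in a dual variable and obtain the weights by soft thresholding (Yin et al., 2008). Bungert et al. (2022) use them to train sparse neural networks. The threshold $\lambda$ determines the number of active weights only indirectly, so it is usually tuned over several runs.

Aloradi et al. (2026) and Anonymous (2026) avoid this tuning by choosing $\lambda$ through feedback. The TopK rule of the latter paper, which is our starting point, resets $\lambda$ so that $k$ dual entries exceed it. The same mechanism, combined with a rescaling of the weights, underlies the straight-through method ST-3 of Vanderschueren & De Vleeschouwer (2023). Both methods perform well on ImageNet.

### 1.2 GUARANTEES FOR THRESHOLDS CHOSEN BY FEEDBACK

Anonymous (2026) prove convergence to a stationary point when the thresholds are prescribed and converge fast enough. They leave the feedback loop and stochastic gradients open. For a fixed threshold and a least-squares loss, LinBreg is gradient descent on a convex dual problem (Yin, 2010). Feedback destroys this structure, because one dual entry moves all $k$ active weights at once.

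The closest guarantee we know for a straight-through method with a fixed budget is that of Mohamed et al. (2024). Their Support Exploration Algorithm refits the selected weights by least squares. It visits the true support under a restricted isometry condition coupled to the smallest entry of the signal.

More is known for methods that discard the inactive entries after each step. Soft thresholding at the $(k+1)$-th magnitude then converges under coherence conditions (Maleki, 2009) or with an isometry constant of order $s^{-1/2}$ (Wang et al., 2015). For general sparse minimization, hard thresholding works with a budget of order $\kappa^2s$ (Jain et al., 2014). Learning one regularization weight per coordinate lowers this to $\kappa s$ (Axiotis & Sviridenko, 2022). These arguments do not control a dual variable that stores the whole gradient history.

### 1.3 CONTRIBUTIONS

We study the TopK rule with a constant step size and an adaptation at every iteration.

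(I) We prove that the closed loop recovers sparse least-squares solutions at any restricted condition number, with a budget that is linear in $\kappa$ up to logarithms (Theorem 1). Convergence of the threshold is part of the conclusion. To our knowledge, this is the first convergence or recovery theorem for this algorithm.

(II) We prove error bounds for inexact and stochastic gradients from any initialization (Theorems 2 and 3).

(III) We show that a budget of order $\kappa s$ is necessary, and that convergence of the closed loop is false for general strongly convex losses (Propositions 1–3).

## 2 MIRROR DESCENT IN CLOSED LOOP

Throughout, $1\le s\le k<d$. The vector $u\in\mathbb R^d$ has at most $s$ non-zero entries, $S$ is its support, and $u_{\min}$ is its smallest non-zero magnitude. We write $|x|_{(m)}$ for the Euclidean norm of the $m$ entries of $x$ of largest magnitude, and $|x|_H^2=\langle x,Hx\rangle$. Numerical constants are not optimized.

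### 2.1 TOPK LINEARIZED BREGMAN ITERATIONS

For $p\in\mathbb R^d$, let $\lambda(p)$ be the $(k+1)$-th largest of the numbers $|p_i|$, and let
$$\theta(p)_i=\operatorname{sign}(p_i)\,(|p_i|-\lambda(p))_+ .$$
The algorithm is
$$\lambda^{(t)}=\lambda(p^{(t)}),\qquad \theta^{(t)}=\theta(p^{(t)}),\qquad p^{(t+1)}=p^{(t)}-\tau g^{(t)},\tag{1}$$
where $g^{(t)}=\nabla\mathcal L(\theta^{(t)})$ unless stated otherwise. Every $\theta^{(t)}$ is $k$-sparse, and the only parameters are $k$ and $\tau>0$.

### 2.2 A POTENTIAL FOR THE TOPK MAP

With $\theta=\theta(p)$ and $\lambda=\lambda(p)$, define
$$e=\theta-u,\qquad y=|u|_1-|\theta|_1,\qquad B=\lambda|u|_1-\langle p-\theta,u\rangle .$$
The Bregman divergence from $\theta$ to $u$ for the elastic net $\frac12|\cdot|_2^2+\lambda|\cdot|_1$ equals $\frac12|e|_2^2+B$. We correct both this divergence and the threshold:
$$\Psi=\tfrac12|e|_2^2+B-\frac{y^2}{2k},\qquad \hat\lambda=\lambda-\frac yk .$$

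**Lemma 1.** *We have $\Psi\ge0$. Let $p'=p+\Delta$, and let primes denote quantities evaluated at $p'$. Then $|\hat\lambda'-\hat\lambda|\le|\Delta|_{(k)}/\sqrt k$ and*
$$0\ \le\ \Psi'-\Psi-\langle e,\Delta\rangle-y\,(\hat\lambda'-\hat\lambda)\ \le\ \tfrac12|\Delta|_{(2k)}^2 .\tag{2}$$

Without the term $y(\hat\lambda'-\hat\lambda)$, this would say that $e$ is the gradient of a smooth convex function. The whole effect of the feedback is contained in that term.

### 2.3 CONVERGENCE ANALYSIS

**Assumption 1.** *The matrix $A\in\mathbb R^{n\times d}$ satisfies $\alpha|x|_2^2\le|Ax|_2^2\le\beta|x|_2^2$ for all $2k$-sparse $x$, with $\alpha>0$. We set $\kappa=\beta/\alpha$.*

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal L(\theta)=\frac12|A\theta-b|_2^2$ with $b=Au+\xi$ and $u\ne0$. Let $\tau\le1/(4\beta)$, and let $p^{(0)}$ be $k$-sparse. Fix $T\in\mathbb N$, or $T=\infty$ if $\xi=0$, and set*
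$$M=|p^{(0)}-u|_2+\sqrt\alpha\,\tau T|\xi|_2,\qquad R=1+\frac{M}{\sqrt k\,u_{\min}},\qquad J=4+\lceil\log_2(\kappa R)\rceil ,$$
*with $\infty\cdot0=0$. Suppose that*
$$k\ge2^{22}\kappa sJ^2\tag{3}$$
*and that the restricted eigenvalue condition*
$$|x|_2\le\frac{|Ax|_2}{\sqrt\alpha}+\nu|x|_1\quad\text{for all }x\in\mathbb R^d,\qquad \nu:=\frac1{32R^{1/3}\sqrt k},\tag{4}$$
*holds. Then*
$$\sum_{t<T}|A(\theta^{(t)}-u)|_2\le2^{19}\kappa J\sqrt R\,\frac{M}{\tau\sqrt\alpha},\qquad \sum_{t<T}|\theta^{(t)}-u|_2^2\le\frac{128M^2}{\tau\alpha}.\tag{5}$$
*If $\xi=0$ and $T=\infty$, then $\theta^{(t)}\to u$, and the sequences $p^{(t)}$ and $\lambda^{(t)}$ have finite length and converge.*

For exact data, the average error thus decays like $1/T$. For noisy data, the horizon $T=\lceil|p^{(0)}-u|_2/(\sqrt\alpha\tau|\xi|_2)\rceil$ gives an average of $|A(\theta^{(t)}-u)|_2$ of at most $2^{20}\kappa J\sqrt R\,|\xi|_2$.

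**Remark 1.** For $p^{(0)}=0$ and $\xi=0$, we have $R\le2$ whenever $|u|_\infty/u_{\min}\le\sqrt{k/s}$. A budget of order $\kappa s\log^2(2\kappa)$ then suffices.

**Remark 2.** Condition (4) is automatic if $A^\top A\succeq\alpha I$. It also holds for correlated designs with $n\ll d$. Let the rows of $\sqrt nA$ be independent $N(0,\Sigma)$ vectors with $I\preceq\Sigma\preceq\kappa_0I$. By Raskutti et al. (2010, Theorem 1), with probability at least $1-c'\exp(-cn)$,
$$|Ax|_2\ge\tfrac14|x|_2-9\sqrt{\kappa_0\log d/n}\;|x|_1\quad\text{for all }x .$$
The upper restricted eigenvalue is controlled by the usual union bound over supports. Hence Assumption 1 and (4) hold with high probability, with $\alpha=1/64$ and $\beta=4\kappa_0$, once $n\ge C\kappa_0R^{2/3}k\log d$. For fixed $\kappa_0$ and bounded dynamic range, (1) therefore recovers $u$ with $k=O(s)$ from $n=O(s\log d)$ measurements.

The proof starts from the distance between the dual iterate and a dual solution. When $y<0$, the feedback helps to decrease this distance. When $y>0$, it can increase the distance at a rate that is linear in the residual, which the quadratic dissipation cannot absorb. We pay for this increase with $J$ Lipschitz envelopes of $\sqrt\Psi$, one per time scale, whose sum decreases linearly in the residual. Condition (3) ensures that each mechanism absorbs the error of the other.

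### 2.4 INEXACT AND STOCHASTIC GRADIENTS

The next two results allow any $p^{(0)}$ and do not depend on $u_{\min}$.

**Theorem 2.** *Let $\alpha I\preceq H\preceq\beta I$ with $\alpha>0$, and let $\kappa=\beta/\alpha$, $\tau\le1/(4\beta)$ and $T\in\mathbb N$. Assume (3) with $J=1+\lceil\log_4\max\{\kappa,\beta\tau T\}\rceil$. Then, for arbitrary vectors $g^{(t)}$ in (1),*
$$\frac1T\sum_{t<T}|\theta^{(t)}-u|_H\le2^{14}J\sqrt{\frac{\kappa d}{k}}\left(\frac{|p^{(0)}-u|_{H^{-1}}}{\tau T}+\frac1T\sum_{t<T}\big|g^{(t)}-H(\theta^{(t)}-u)\big|_{H^{-1}}\right).$$

The ratio $d/k$ is constant at a fixed sparsity rate. For nearly isotropic problems it can be removed.

**Assumption 2.** *We have $g^{(t)}=\bar g^{(t)}+\omega^{(t)}$, where*
$$\big|\bar g^{(t)}-(\theta^{(t)}-u)\big|_{(k)}\le\delta|\theta^{(t)}-u|_2+\varepsilon$$
*and $\mathbb E[\exp(a\omega_i^{(t)})\mid\omega^{(0)},\dots,\omega^{(t-1)}]\le\exp(a^2\sigma^2/2)$ for all $a\in\mathbb R$ and all $i,t$.*

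This assumption requires no convexity, and the loss may change from step to step.

**Theorem 3.** *Let Assumption 2 hold, and let $\tau\le1/4$, $T\in\mathbb N$ and $J=1+\lceil\log_4\max\{1,\tau T\}\rceil$. If $k\ge2^{22}sJ^2$ and $\delta\le2^{-17}/J$, then*
$$\mathbb E\,\frac1T\sum_{t<T}|\theta^{(t)}-u|_2\le2^{17}J\left(\frac{|p^{(0)}-u|_{(k)}}{\tau T}+\varepsilon+8\sigma\sqrt{\tau k\log(2d)}\right).$$

The stochastic term vanishes with the step size, so reducing it does not require growing batches.

For least squares with exact gradients, one can take $\delta$ to be the restricted isometry constant of order $3k$, and $\varepsilon=|A^\top\xi|_{(k)}$. If $\xi\sim N(0,\sigma_0^2I/n)$, then $\varepsilon\lesssim\sigma_0\sqrt{k\log(2d/k)/n}$ with high probability. Choose $p^{(0)}=0$, $\tau T\asymp1+|u|_2/\varepsilon$ and $k\asymp sJ^2$. The error is then within a factor $O(J^2)$ of the minimax rate $\sigma_0\sqrt{s\log(d/s)/n}$, and $J$ is logarithmic in the signal-to-noise ratio.

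## 3 LIMITS OF THE FEEDBACK RULE

The dependence of (3) on $\kappa s$ cannot be improved.

**Proposition 1.** *For all $k\ge s\ge1$, there is a quadratic loss with condition number at most $9(k+1)/s$ and a non-zero $s$-sparse minimizer, such that $p^{(0)}=0$ gives $\theta^{(t)}=0$ for all $t$.*

Without a sparse minimizer, even almost perfect conditioning does not give convergence.

**Proposition 2.** *Let $0<\delta\le1/6$, and let $k\ge81/\delta^4$ be even. There is a quadratic loss on $\mathbb R^{k+1}$ with Hessian $H$, $\|H-I\|\le3\delta$, with the following property. For all but finitely many $\tau>0$ and almost every $p^{(0)}$, the sequence $\theta^{(t)}$ does not converge.*

This loss is smooth, coercive and semi-algebraic. The hypothesis on the thresholds in Anonymous (2026, Proposition 1) therefore cannot be derived from their assumptions on the loss and the step size.

Finally, with a dimension-free step size, a sparse minimizer does not guarantee convergence for general strongly convex losses, however large the budget is.

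**Proposition 3.** *Let $\tau\le1/100$ and $k\ge1+4/\tau^2$. There is a $1$-strongly convex and $70$-smooth loss on $\mathbb R^{k+1}$, minimized at $0$, for which (1) has an orbit that alternates between two distinct non-zero weight vectors.*

## 4 CONCLUSIONS

For least squares, a single run of TopK LinBreg recovers sparse solutions with a budget that is optimal for this rule up to logarithms. The iteration also tolerates biased and stochastic gradients. The counterexamples show that a theory for general losses needs further structure or a different feedback rule. Our results do not cover momentum, freezing steps between adaptations, or general deep networks. We do not know whether the factor $J^2$ in (3) or the factor $R^{1/3}$ in (4) is necessary.

## APPENDIX

## A THEORY AND PROOFS

In the appendix, $|\cdot|$ applied to a vector denotes the Euclidean norm.

### A.1 ELEMENTARY BOUNDS AND PROOF OF LEMMA 1

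Comparing $u$ and $\theta$ on their respective supports gives
$$-\sqrt k\,|e|\le y\le\sqrt s\,|e|.\tag{6}$$
Define $\zeta_i=\lambda\operatorname{sign}(u_i)-(p_i-\theta_i)$ for $i\in S$, and $\zeta_i=0$ otherwise. Since $|p-\theta|_\infty\le\lambda$, we have $|\zeta_i|\le2\lambda$ and $B=\sum_i|\zeta_i||u_i|$. If $\zeta_i\ne0$, then $\theta_iu_i\le0$ and hence $|e_i|\ge|u_i|$. Consequently,
$$0\le B\le2\lambda\sqrt s\,|e|,\qquad B\le\frac{2\lambda|e|^2}{u_{\min}},\qquad|\zeta|^2\le\frac{2\lambda B}{u_{\min}} .\tag{7}$$
By (6) and (7), $0\le\Psi\le\frac12|e|^2+B$.

Let $K=k\lambda+|\theta|_1$. This is the sum of the $k$ largest magnitudes of $p$, so it is a norm of $p$ and is at most $\sqrt k|p|_{(k)}$. Since $\hat\lambda=(K-|u|_1)/k$, the Lipschitz bound for $\hat\lambda$ follows.

Let $I$ index $k$ largest magnitudes of $p$, and set
$$V=\frac12\sum_{i\in I}\Big(|p_i|-\frac Kk\Big)^2=\frac{|\theta|^2}2-\frac{|\theta|_1^2}{2k}.$$
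Expanding the definition gives $\Psi=V+|u|_1K/k-\langle p,u\rangle+\frac12|u|^2-|u|_1^2/(2k)$. The middle expression of (2) therefore equals
$$E=V'-V-\langle\theta,\Delta\rangle+|\theta|_1(K'-K)/k .$$

*Lower bound.* We have $\langle\theta,p\rangle=|\theta|^2+\lambda|\theta|_1$ and $\langle\theta,p'\rangle\le\langle\theta,\theta'\rangle+\lambda'|\theta|_1$. Substituting these and $K=k\lambda+|\theta|_1$ gives
$$E\ge\frac{|\theta'-\theta|^2}2-\frac{(|\theta'|_1-|\theta|_1)^2}{2k}.$$
The right side is non-negative, as in (6), because both vectors are $k$-sparse.

*Upper bound.* For $j\in I$, we have $p_j-\theta_j=\pm\lambda$, so $(|p_j'|-\lambda)^2\le(\theta_j+\Delta_j)^2$. Pair the indices $i\in I'\setminus I$ bijectively with the indices $j\in I\setminus I'$. For each pair, $|p'_j|\le|p'_i|\le\lambda+|\Delta_i|$, so
$$(|p'_i|-\lambda)^2\le(|p'_j|-\lambda)^2+\Delta_i^2 .$$
Summing gives $\sum_{i\in I'}(|p'_i|-\lambda)^2\le|\theta|^2+2\langle\theta,\Delta\rangle+|\Delta|_{(2k)}^2$. Hence
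$$2V'=\sum_{i\in I'}(|p_i'|-\lambda)^2-\frac{(|\theta|_1+K'-K)^2}{k}\le2V+2\langle\theta,\Delta\rangle-\frac{2|\theta|_1(K'-K)}k+|\Delta|^2_{(2k)},$$
which is the upper bound. □

### A.2 LIPSCHITZ ENVELOPES

In A.2 and A.3, we assume Assumption 1, $\tau\le1/(4\beta)$, and (3) for some integer $J\ge1$. Fix a base point $\bar p$, and regard all quantities as functions of $v\in\mathbb R^n$ through $p=\bar p+A^\top v$. Set
$$G=\sqrt{\beta/k},\qquad W=\frac{2^{-11}}{JG},\qquad r=|Ae|,\qquad\chi=G|y|,\qquad v^+=v-\tau Ae .$$
A superscript $+$ denotes evaluation at $v^+$.

The vector $e$ is $2k$-sparse, so $\sqrt\alpha|e|\le r\le\sqrt\beta|e|$. Condition (3) says that $W\ge\sqrt{s/\alpha}$. Therefore
$$y\le\sqrt s\,|e|\le Wr.\tag{8}$$
By duality, $|A^\top v|_{(2k)}\le\sqrt\beta|v|$. Lemma 1 thus shows that $\hat\lambda$ is $G$-Lipschitz in $v$ and that, for all $w$,
$$-\chi|w-v|\le\Psi(w)-\Psi(v)-\langle Ae,w-v\rangle\le\chi|w-v|+\frac\beta2|w-v|^2 .\tag{9}$$

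Call $v$ *regular* if $\chi<r/4$. At a regular point, the upper bound in (9) gives $\Psi(v-\tau'Ae)\le\Psi-\tau'r^2/2$ for $0\le\tau'\le1/(2\beta)$. Taking $\tau'=\tau$ and $\tau'=1/(2\beta)$, and using non-negativity of $\Psi$, we obtain
$$\Psi^+\le\Psi-\frac{\tau r^2}2,\qquad\Psi\ge\frac{r^2}{4\beta}.\tag{10}$$

Call $v$ *slow* if $\Psi>h_*r^2$, where $h_*=4^{J-1}/\beta$. For $j=1,\dots,J$, define
$$h_j=\frac{4^j}{32\beta},\qquad P_j(v)=\min_w\Big\{|v-w|+\sqrt{h_j\Psi(w)}\Big\}.$$
These are Pasch–Hausdorff envelopes (Rockafellar & Wets, 1998). They are non-negative and $1$-Lipschitz. Part (a) below adapts the argument that gradient descent on a convex function is self-contracted (Daniilidis et al., 2010; Gupta et al., 2021).

**Lemma 2.** *(a) For all $v$ and $j$, we have $P_j^+\le P_j+4\tau\chi$.*

*(b) If $v$ is regular and not slow, then some $j$ satisfies both $P_j\le\Psi/r$ and $P_j^+\le P_j-\tau r/12$.*

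*Proof.* (a) If $v$ is not regular, then $|v^+-v|=\tau r\le4\tau\chi$, and the Lipschitz property suffices. So let $v$ be regular, and let $w$ attain $P_j(v)$.

If $\Psi(w)\ge\Psi^+$, then $P_j^+\le\sqrt{h_j\Psi^+}\le P_j$. Otherwise, (9) and (10) give
$$\langle Ae,v-w\rangle\ge\Psi-\Psi(w)-\chi|v-w|\ge\tau r^2/2-\chi|v-w| .$$
Hence $|v^+-w|^2\le|v-w|^2+2\tau\chi|v-w|\le(|v-w|+\tau\chi)^2$. Using the same $w$ in the definition of $P_j^+$ proves the claim.

(b) By (10), $\Psi/r^2$ lies in $[1/(4\beta),h_*]$. The intervals $[2h_j,8h_j]$ cover this range, so choose $j$ with $2h_j\le\Psi/r^2\le8h_j$. If $\Psi(w)<\Psi$, then (9) gives
$$\sqrt{h_j\Psi}-\sqrt{h_j\Psi(w)}\le\sqrt{h_j/\Psi}\,(\Psi-\Psi(w))\le\sqrt{h_j/\Psi}\;\tfrac54r\,|v-w|\le|v-w| .$$
Thus $w=v$ attains the minimum, and $P_j=\sqrt{h_j\Psi}\le\Psi/r$. By (10) and concavity of the square root,
$$P_j^+\le\sqrt{h_j\Psi^+}\le P_j-\frac{\tau r}4\sqrt{h_jr^2/\Psi}\le P_j-\frac{\tau r}{12}.\qquad\square$$

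### A.3 ONE-STEP DECAY

A *comparator* is a pair $(w,\mu)$ with $\mu\ge0$ and
$$q:=\bar p+A^\top w\in u+\mu\,\partial|\cdot|_1(u).$$
For a fixed comparator, set $\gamma=(\hat\lambda-\mu)_+$ and
$$U=\tfrac12|v-w|^2+\Gamma,\qquad\Gamma=36W\sum_{j=1}^J\varphi(\gamma,P_j),\qquad\varphi(\gamma,P)=\min\{\gamma P,\,12W\gamma^2\}.$$

**Lemma 3.** *(a) We have $\gamma\le G|v-w|$, $\lambda\le\mu+\sqrt2G|v-w|$, and $\frac12|v-w|^2\le U\le|v-w|^2$. The function $\sqrt U$ is $1$-Lipschitz in $v$.*

*(b) For every $v$,*
$$\frac{U^+-U}\tau\le-\frac{|e|^2+B}2-\gamma Wr+(\mu-\lambda)_+|y|+3\gamma Wr\,\mathbf 1_{\{v\text{ slow}\}} .\tag{11}$$

*Proof.* On $[0,\infty)^2$, the function $\varphi$ is non-decreasing in both arguments. Its slope in $P$ is at most $\gamma$, and its slope in $\gamma$ is at most $24W\gamma$. We use $JGW=2^{-11}$ throughout.

(a) Since $K(q)\le|u|_1+k\mu$, we have $\hat\lambda(w)\le\mu$. This gives the bound on $\gamma$.

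At least $k/2$ of the $k+1$ largest magnitudes of $p$ lie outside $S$, where $|q_i|\le\mu$. Thus $\frac k2(\lambda-\mu)_+^2\le|p-q|^2_{(2k)}\le\beta|v-w|^2$, which gives the bound on $\lambda$.

Next, $0\le\Gamma\le432JW^2\gamma^2\le\frac12|v-w|^2$, which gives the bounds on $U$.

The local Lipschitz constant of $\Gamma$ at $v$ is at most $36JW\gamma(1+24GW)\le\frac14|v-w|$. That of $U$ is therefore at most $\frac54|v-w|\le2\sqrt U$, so $\sqrt U$ is $1$-Lipschitz.

(b) We estimate the two parts of $U$ separately.

*The distance.* We have $\langle p-\theta,e\rangle=B-\lambda y$. The subgradient inequality gives $\langle q-u,e\rangle\le-\mu y$. Hence $\langle p-q,e\rangle\ge|e|^2+B-(\lambda-\mu)y$, and
$$\tfrac12|v^+-w|^2-\tfrac12|v-w|^2\le\tau\big[-|e|^2-B+(\lambda-\mu)y\big]+\tfrac12\tau^2r^2 .\tag{12}$$

*The change of $\gamma$.* Since $\gamma^+\le\gamma+\tau Gr$,
$$36W\sum_j\big[\varphi(\gamma^+,P_j^+)-\varphi(\gamma,P_j^+)\big]\le432JW^2(2\tau G\gamma r+\tau^2G^2r^2)\le\tfrac12\tau\gamma Wr+\tfrac12\tau^2r^2 .\tag{13}$$

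*The change of the envelopes.* We claim that
$$\frac{36W}\tau\sum_j\big[\varphi(\gamma,P_j^+)-\varphi(\gamma,P_j)\big]\le144JW\gamma\chi-3\gamma Wr+12W\gamma\chi+\frac\Psi4+3\gamma Wr\,\mathbf 1_{\{v\text{ slow}\}} .\tag{14}$$
By Lemma 2(a), every bracket is at most $4\tau\gamma\chi$. This accounts for the first term. The term $-3\gamma Wr$ is justified in four cases.

- If $v$ is not regular, then $3\gamma Wr\le12W\gamma\chi$.
- If $v$ is slow, then the last term cancels it.
- Otherwise, take $j$ from Lemma 2(b). If $P_j>12W\gamma$, then $3\gamma Wr\le rP_j/4\le\Psi/4$.
- If instead $P_j\le12W\gamma$, then $\varphi(\gamma,P_j)=\gamma P_j$. The $j$-th bracket is then at most $-\tau\gamma r/12$, and it contributes $-3\gamma Wr$.

This proves (14). Its two terms involving $\chi$ sum to at most $156\cdot2^{-11}\gamma|y|\le\gamma|y|/8$.

*The terms involving $y$.* Recall that $\lambda=\hat\lambda+y/k$. If $y\ge0$, then $\lambda-\mu\le\gamma+y/k$, and (8) gives $y\le Wr$ and $y^2/k\le|e|^2/8$. If $y<0$, then $\gamma\le(\lambda-\mu)_+ +|y|/k$, and (6) gives $y^2/k\le|e|^2$. In both cases,
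$$(\lambda-\mu)y+\tfrac18\gamma|y|\le\tfrac98\gamma Wr+\tfrac18|e|^2+(\mu-\lambda)_+|y| .\tag{15}$$

Combine (12)–(15) with $\tau r^2\le|e|^2/4$ and $\Psi/4\le|e|^2/8+B/4$. The resulting coefficients of $|e|^2$, $B$ and $\gamma Wr$ are $-\frac12$, $-\frac34$ and $-\frac{11}8$. This implies (11). □

### A.4 PROOF OF THEOREM 1

Take $\bar p=p^{(0)}$. Then $v^{(0)}=0$ and $v^{(t+1)}=(v^{(t)})^++\tau\xi$.

When $A$ has a kernel, there may be no comparator with $\mu\le\lambda$. A standard separation argument provides one that is close enough.

**Lemma 4.** *Assume (4). For every $v$, with $z=|e-\zeta|$, there is a comparator with $\mu=\lambda+2\nu z$ and $|v-w|\le2z/\sqrt\alpha$.*

*Proof.* Write $\partial=\partial|\cdot|_1(u)$. The vector $c=p-\theta+\zeta$ lies in $\lambda\partial$, and $p=u+c+(e-\zeta)$. Consider the compact convex set
$$\mathcal C=\{A^\top w'+c':\ |w'|\le2z/\sqrt\alpha,\ c'\in2\nu z\,\partial\}.$$
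By (4) and $\nu\sqrt s\le1/4$, its support function at $x$ is at least
$$2z\Big(\frac{|Ax|}{\sqrt\alpha}+\nu|x|_1-2\nu\sqrt s\,|x|\Big)\ge z|x|\ge\langle e-\zeta,x\rangle .$$
Hence $e-\zeta\in\mathcal C$, say $e-\zeta=A^\top w'+c'$. For $w=v-w'$, we get $\bar p+A^\top w=u+c+c'\in u+(\lambda+2\nu z)\partial$. □

Our Lyapunov function is
$$N(v)=\min_{(w,\mu)}\Big\{\sqrt{U(v)}+\frac{\mu}{\nu\sqrt\alpha}\Big\},$$
where the minimum runs over all comparators. They form a non-empty closed set on which the objective is continuous and coercive, so the minimum is attained. By Lemma 3(a), $N$ is $1$-Lipschitz.

From now on, $U$, $\mu$ and $\gamma$ refer to a minimizing comparator at $v$. Lemmas 3(a) and 4 give
$$\sqrt\alpha\,N(v)=\sqrt{\alpha U}+\frac\mu\nu\le4|e-\zeta|+\frac\lambda\nu .\tag{16}$$
Since $p^{(0)}$ is $k$-sparse, we have $\lambda=0$, $\zeta=0$ and $\theta=p^{(0)}$ at $v=0$. Thus $\sqrt\alpha N(0)\le4|p^{(0)}-u|$.

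In Steps 1–3, we fix any $v$ with $\sqrt\alpha N(v)\le4M$. Then $\mu\le4\nu M$ and $\sqrt{\alpha U}\le4M$.

*Step 1: $v$ is not slow.* Lemma 3(a) gives $\lambda\le4\nu M+8M\sqrt{\kappa/k}$, so
$$\lambda/u_{\min}\le9\sqrt\kappa\,(R-1).\tag{17}$$
By (7), $\Psi\le18\sqrt\kappa R\,r^2/\alpha$. This is at most $h_*r^2$, because $h_*\ge64\kappa R^2/\alpha$.

*Step 2: $U$ decreases.* Suppose that $\mu>\lambda$. Then $\lambda\le4\nu M$, and (7) gives $|\zeta|^2\le8\nu\sqrt k\,RB$. By (16) and (6),
$$(\mu-\lambda)|y|\le4\nu\sqrt k\,(|e|+|\zeta|)|e|\le\frac{|e|^2}4+32k\nu^2|\zeta|^2\le\frac{|e|^2}4+256(\nu\sqrt k)^3RB\le\frac{|e|^2+B}4 .$$
If $\mu\le\lambda$, this term is absent from (11). In both cases, with the same comparator at $v^+$,
$$U^+\le U-\tau\mathcal D,\qquad\mathcal D:=\frac{|e|^2+B}4+\gamma Wr .\tag{18}$$

*Step 3: the decrease is linear in the residual.* We have $\lambda-\mu\le\gamma+|e|/\sqrt k$ and $1/\nu\le32\sqrt{Rk}$. By (7) and (17), also $|\zeta|\le5\sqrt{\kappa RB}$. Hence (16) gives
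$$\sqrt{\alpha U}\le36\sqrt R\,|e|+20\sqrt{\kappa RB}+32\sqrt{Rk}\,\gamma .$$
Multiply by $r$, and use $r\le\sqrt\beta|e|$ and $\sqrt k=2^{11}J\sqrt\beta\,W$. This yields
$$r\sqrt U\le\kappa\sqrt R\,\big[46(|e|^2+B)+2^{16}J\gamma Wr\big]\le2^{16}\kappa J\sqrt R\;\mathcal D .\tag{19}$$
Let $\ell(v)=\sqrt U-\sqrt{U^+}\ge0$. Then $N(v^+)\le N(v)-\ell(v)$, and (18) gives $\tau\mathcal D\le2\sqrt U\,\ell(v)$. Therefore
$$\tau r\le2^{17}\kappa J\sqrt R\;\ell(v),\qquad\tau|e|^2\le\frac{32M}{\sqrt\alpha}\,\ell(v).\tag{20}$$
These bounds also hold if $U=0$, since (18) then forces $e=0$.

*Step 4: summation.* As long as $\sqrt\alpha N(v^{(t)})\le4M$, the Lipschitz property gives
$$N(v^{(t+1)})\le N(v^{(t)})-\ell(v^{(t)})+\tau|\xi| .$$
By induction, $\sqrt\alpha N(v^{(t)})\le4|p^{(0)}-u|+\sqrt\alpha\tau t|\xi|\le4M$ for all integers $t\le T$. Summing gives $\sum_{t<T}\ell(v^{(t)})\le4M/\sqrt\alpha$, and (20) proves (5).

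Now let $\xi=0$ and $T=\infty$. Then (5) gives $\theta^{(t)}\to u$. Moreover,
$$|\lambda^{(t+1)}-\lambda^{(t)}|\le|p^{(t+1)}-p^{(t)}|\le\tau\|A\|\,|A(\theta^{(t)}-u)|,$$
and the right side is summable. □

### A.5 PROOF OF THEOREM 2

Take $A=H^{1/2}$, $\bar p=u$ and the comparator $(0,0)$. Then $|v^{(0)}|=|p^{(0)}-u|_{H^{-1}}$, and
$$\rho_t:=|v^{(t+1)}-(v^{(t)})^+|=\tau\big|g^{(t)}-H(\theta^{(t)}-u)\big|_{H^{-1}} .$$
The choice of $J$ ensures that $h_*\ge\max\{1/\alpha,\tau T\}$. Put $Q=2^{12}J\sqrt{\kappa d/k}$.

Since $\lambda\le\gamma+|e|/\sqrt k$,
$$\sqrt{\alpha U}\le\sqrt\alpha|v|\le|p-u|\le|e|+\sqrt d\,\lambda\le\sqrt{d/k}\,\big(2|e|+\sqrt k\gamma\big).$$
It follows that
$$\frac{|e|^2}2+\gamma Wr\ge\frac{2^{-11}r}{J\sqrt\beta}\big(2|e|+\sqrt k\gamma\big)\ge\frac{2r\sqrt U}Q .$$

If $v$ is slow, then $B\ge\Psi-r^2/(2\alpha)>h_*r^2/2$. By (7) and (8), $B\le2\lambda Wr$, so $r\le4\lambda W/h_*$. Lemma 3(a) then gives
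$$3\gamma Wr\le12\sqrt2\,(GW)^2|v|^2/h_*\le2U/h_* .$$

Insert these bounds into (11) and use concavity of the square root:
$$\sqrt{U^+}\le(1+\tau/h_*)\sqrt U-\tau r/Q .$$
This also holds if $U=0$, since then $p=u$ and $e=0$. Write $N_t=\sqrt{U(v^{(t)})}$ and $r_t=|\theta^{(t)}-u|_H$. Since $\sqrt U$ is $1$-Lipschitz,
$$N_{t+1}\le(1+\tau/h_*)N_t-\tau r_t/Q+\rho_t .$$
Multiply by $(1+\tau/h_*)^{-(t+1)}$, which lies in $[1/3,1]$ for $t<T$, and sum. We obtain $\tau\sum_{t<T}r_t\le3Q\,(|v^{(0)}|+\sum_{t<T}\rho_t)$, which proves the theorem. □

### A.6 PROOF OF THEOREM 3

*Step 1: removing the dimension.* Write $e^{(t)}=\theta^{(t)}-u$. We show that, for arbitrary $g^{(t)}$,
$$\sum_{t<T}|e^{(t)}|\le2^{16}J\Big(\frac{|p^{(0)}-u|_{(k)}}\tau+\sum_{t<T}|g^{(t)}-e^{(t)}|_{(k)}\Big).\tag{21}$$
Appending zero coordinates does not change (1), so assume that $d\ge|S|+k+1$. Let $\pi(p)$ consist of $p_S$, followed by the $k+1$ largest magnitudes of $p$ outside $S$ in decreasing order. Its dimension is at most $3k$. Put $u'=\pi(u)$.

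We have $\lambda(\pi(p))=\lambda(p)$ and $|\theta(\pi(p))-u'|=|\theta(p)-u|$. The map $x\mapsto x-\tau(x-\lambda)_+$ is non-negative and non-decreasing on $[0,\infty)$. Hence
$$\pi\big(p-\tau(\theta(p)-u)\big)=\pi(p)-\tau\big(\theta(\pi(p))-u'\big).$$

The vectors $\pi(p)$ and $\pi(p')$ can both be computed from one set of at most $s+2k+2\le4k$ coordinates. Taking magnitudes and sorting are non-expansive operations, so
$$|\pi(p)-\pi(p')|\le|p-p'|_{(4k)}\le2|p-p'|_{(k)} .$$
Thus $\pi(p^{(t)})$ follows (1) with gradients that differ from $\theta(\pi(p^{(t)}))-u'$ by at most $2|g^{(t)}-e^{(t)}|_{(k)}$ in the Euclidean norm. Theorem 2 with $H=I$ gives (21).

*Step 2: averaging the noise.* We use the common device of a virtual iterate. Set
$$\eta^{(0)}=0,\qquad\eta^{(t+1)}=(1-\tau)\eta^{(t)}+\tau\omega^{(t)},\qquad\tilde p^{(t)}=p^{(t)}+\eta^{(t)} .$$
Then $\tilde p^{(t+1)}=\tilde p^{(t)}-\tau(\bar g^{(t)}+\eta^{(t)})$.

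The thresholds of $p^{(t)}$ and $\tilde p^{(t)}$ differ by at most $|\eta^{(t)}|_\infty$. The corresponding weights therefore differ by at most $2|\eta^{(t)}|_\infty$ per coordinate, on at most $2k$ coordinates. So $\tilde e^{(t)}=\theta(\tilde p^{(t)})-u$ satisfies
$$|\tilde e^{(t)}-e^{(t)}|\le3\sqrt k\,|\eta^{(t)}|_\infty,\qquad|\bar g^{(t)}+\eta^{(t)}-\tilde e^{(t)}|_{(k)}\le\delta|e^{(t)}|+\varepsilon+4\sqrt k\,|\eta^{(t)}|_\infty .$$
Apply (21) to $\tilde p^{(t)}$, and absorb the $\delta$-term using $2^{16}J\delta\le1/2$. On every sample path,
$$\sum_{t<T}|e^{(t)}|\le2^{17}J\Big(\frac{|p^{(0)}-u|_{(k)}}\tau+T\varepsilon+5\sqrt k\sum_{t<T}|\eta^{(t)}|_\infty\Big).$$
Each coordinate of $\eta^{(t)}$ is sub-Gaussian with variance proxy at most $\tau^2\sigma^2\sum_{i\ge0}(1-\tau)^{2i}\le\tau\sigma^2$. Hence $\mathbb E|\eta^{(t)}|_\infty\le\sigma\sqrt{2\tau\log(2d)}$. Taking expectations finishes the proof. □

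## B COUNTEREXAMPLES

We write $\mathbf 1$ for an all-ones vector of the appropriate dimension.

### B.1 PROOF OF PROPOSITION 1

Let $d=s+k+1$ and $c=\sqrt{(k+1)/s}>1$. Let $a$ be the normalized indicator vector of the first $s$ coordinates, and $f$ that of the remaining ones. Let $H$ act as $\begin{pmatrix}1&c\\c&2c^2\end{pmatrix}$ in the basis $(a,f)$, and as the identity on the orthogonal complement.

The block has determinant $c^2$ and trace at most $3c^2$. The spectrum of $H$ therefore lies in $[1/3,3c^2]$, and the condition number is at most $9c^2$.

For $u=\sqrt s\,a$, we have $Hu=\mathbf 1$. With $\mathcal L=\frac12|\theta-u|_H^2$, induction gives $p^{(t)}=t\tau\mathbf 1$ and $\theta^{(t)}=0$. □

### B.2 PROOF OF PROPOSITION 2

Let $d=k+1$. Let $D$ be the $k\times k$ diagonal matrix with entries $1$ on the first half and $1+\delta$ on the second half. Let $\varsigma$ equal $-1$ on the first half and $+1$ on the second half. Set
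$$m=\frac{\delta}{\sqrt k}D\varsigma,\qquad H=\begin{pmatrix}D&m\\m^\top&1\end{pmatrix},\qquad c=(2,\dots,2,1),\qquad\mathcal L(\theta)=\tfrac12|\theta-H^{-1}c|_H^2 .$$
Then $|m|\le2\delta$, $\|H-I\|\le3\delta$ and $m^\top D^{-1}\mathbf 1=0$.

*There is only one possible limit.* Suppose that $\theta^{(t)}\to\theta^\infty$. Then $p^{(t)}/(\tau t)\to-\nabla\mathcal L(\theta^\infty)$. Since $d=k+1$, we have $|p_i^{(t)}|=\lambda^{(t)}+|\theta_i^{(t)}|$ for all $i$. So all entries of $\nabla\mathcal L(\theta^\infty)$ have the same magnitude $\varrho\ge0$, and $-\nabla\mathcal L(\theta^\infty)\in\varrho\,\partial|\cdot|_1(\theta^\infty)$. Thus $\theta^\infty$ is the unique minimizer of $\mathcal L+\varrho|\cdot|_1$.

If $\varrho<1$, this minimizer is
$$\theta_d=\frac{1-\varrho}{1-m^\top D^{-1}m}\in(0,2],\qquad\theta_{1:k}=D^{-1}\big((2-\varrho)\mathbf 1-\theta_dm\big)>0 .$$
It is not $k$-sparse, which is impossible for a limit of $k$-sparse vectors.

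If $\varrho\ge1$, the minimizer is $((2-\varrho)_+D^{-1}\mathbf 1,0)$, where $\partial_d\mathcal L=-1$. This forces $\varrho=1$ and $\theta^\infty=(D^{-1}\mathbf 1,0)$.

*This limit is unstable.* For large $t$, all entries of $p^{(t)}$ are positive and $\lambda^{(t)}=p_d^{(t)}$. The vector $x^{(t)}=p^{(t)}_{1:k}-p^{(t)}_d\mathbf 1-D^{-1}\mathbf 1$ then tends to zero and obeys
$$x^{(t+1)}=x^{(t)}+\tau(\mathbf 1m^\top-D)x^{(t)} .$$
The function
$$F(z)=m^\top(D+zI)^{-1}\mathbf 1=\frac{\delta^2\sqrt k\,z}{2(1+z)(1+\delta+z)}$$
satisfies $F(0)=0$ and $F(1)>1$. So $F(z)=1$ for some $z\in(0,1)$. This $z$ is an eigenvalue of $\mathbf 1m^\top-D$, with eigenvector $(D+zI)^{-1}\mathbf 1$.

Let $a$ be a corresponding left eigenvector. Each step multiplies $\langle a,x^{(t)}\rangle$ by $1+\tau z>1$, so this quantity must vanish for large $t$. Convergence therefore requires $p^{(t)}$ to hit a fixed affine hyperplane.

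The map $p^{(t)}\mapsto p^{(t+1)}$ has finitely many affine pieces. Their linear parts have the form $I-\tau H\Theta$ with $\Theta$ independent of $\tau$, so they are all invertible except for finitely many $\tau$. For every other $\tau$, preimages of null sets are null. The initial points whose orbits hit the hyperplane thus form a null set. □

### B.3 PROOF OF PROPOSITION 3

Let $a$ and $a'$ be the first and last standard basis vectors of $\mathbb R^{k+1}$. Let $f$ be the normalized indicator vector of the other $k-1$ coordinates. Put $c=2/(\tau\sqrt{k-1})\le1$ and
$$g=10(f-a)-ca',\qquad\theta_-=a,\qquad\theta_+=\theta_-+\tau(g+c\mathbf 1)=(1-10\tau+\tau c)\,a+(2+10\tau)f .$$
Then $\langle\pm g,\theta_\pm\rangle\ge10$, $|\theta_+|^2\le5.41$ and $|g|^2\le201$. The vectors $n_\pm=\pm g-\theta_\pm$ therefore satisfy
$$\langle n_+,\theta_+\rangle\ge4.5,\qquad\langle n_-,\theta_-\rangle=9,\qquad\langle n_\pm,\theta_\mp\rangle<0,\qquad|n_\pm|^2\le201 .$$
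Define
$$\mathcal L(\theta)=\frac{|\theta|^2}2+\sum_\pm\frac{\max\{\langle n_\pm,\theta\rangle,0\}^2}{2\langle n_\pm,\theta_\pm\rangle}.$$
This loss is $1$-strongly convex and is minimized at $0$. Its gradient is Lipschitz with constant at most $1+201/4.5+201/9\le70$, and $\nabla\mathcal L(\theta_\pm)=\pm g$.

The points $p_-=\theta_-+\mathbf 1$ and $p_+=p_-+\tau g=\theta_++(1-\tau c)\mathbf 1$ satisfy $\theta(p_\pm)=\theta_\pm$. Hence (1) maps $p_-$ to $p_+$ and $p_+$ to $p_-$. □
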